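# How Far Ahead Can a Sum Be Predicted Without Tail Assumptions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the horizons at which a future time-aggregate admits a prediction interval that is valid uniformly over all tails. Let $n$ be the sample size, $m$ the horizon and $m/n\to c$. Under short memory, linear or non-linear, there are two explicit thresholds $c_1<c_2$, equal to $0.111$ and $0.313$ at the 90% level. Below $c_1$, uniform validity costs nothing in first-order length for light-tailed data. Between the thresholds we find its exact cost for light tails and show that the cost is unbounded for heavy tails. Above $c_2$, every valid interval is infinite with positive probability. Long memory removes both thresholds. For long-memory linear processes with arbitrary innovations, one finite band covers the partial sums over the entire future, with a finite-sample guarantee. It has the order of the oracle interval for every $c$, and its quadratic growth in $m/n$ is optimal. The guarantees extend to regression with arbitrarily many predictors.

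*Keywords:* distribution-free inference, heavy tails, long memory, LASSO, time-aggregation

## 1. Introduction

Prediction intervals (p.i.'s) for future totals are often needed over horizons comparable to the length of the record. Consider the regression

$$y_i=\boldsymbol x_i^T\boldsymbol\beta+e_i,\qquad \boldsymbol\beta\in\mathbb R^p, \tag{1.1}$$

observed for $i\le n$, and the target $S_m=y_{n+1}+\dots+y_{n+m}$. Zhou et al. (2010) built p.i.'s for $S_m$ from rolling sums of residuals. Karmakar et al. (n.d., 2022) extended the method to $p\gg n$ and non-linear errors, treating short and long memory with light and heavy tails. Their theory fixes the error law and requires $m$ to be polynomially smaller than $n$. Their application, to spiky electricity prices, has $m/n\approx1/3$. For such horizons, Chudý et al. (2020) report severe undercoverage and propose bootstrap corrections. Müller and Watson (2016) do allow $m/n\to c$, but rely on a Gaussian limit.

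This leaves open what any method can achieve when the horizon is long and the tails are unknown. A p.i. $I_n$ is an interval computed from the sample. It may be randomized, and its length $|I_n|$ may be infinite. We call it *honest* over a class $\mathcal C$ of laws if

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal C}P(S_m\in I_n)\ge1-\alpha. \tag{1.2}$$

Fix $0<\alpha<1/2$ and define $c_1<c_2$ by

$$\frac{c_1}{1+c_1}=\alpha,\qquad \frac{c_2}{(1+c_2)^{1+1/c_2}}=\alpha. \tag{1.3}$$

The table gives the supremum of the ratios $c$ at which an honest p.i. can have the order of length of the oracle interval, which uses the true law of $S_m$.

| | Light-tailed data | Heavy-tailed data |
|---|---|---|
| Short memory | $c_2$ | $c_1$ |
| Long memory | $\infty$ | $\infty$ |

For the first cell we also find the optimal constant at every $c$. The second row has a simple explanation. Under short memory, a shock that is absent from the sample leaves no evidence of its possible size. Under long memory, shocks from long before the sample still produce a slight trend inside it. We show that this trend bounds the effect of future shocks, whatever their law.

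The obstruction caused by rare shocks goes back to Bahadur and Savage (1956), and our lower bounds build on their contamination idea. Romano and Wolf (2000) combined finite-sample validity with efficiency for the mean of bounded data. The closest work on predicting sums is Lee et al. (2024), who treat exchangeable batches. They note that conformal prediction on disjoint batches is trivial when $m/n>c_1$, and their own bounds use the endpoints of the support. For one future observation, Vovk (2025) showed that independence permits error probability $n^n/(n+1)^{n+1}$ in place of $1/(n+1)$. These are the two expressions in (1.3) at $c=1/n$. Barber and Pananjady (2025) and Zhai et al. (2026) analyse one-step conformal prediction under dependence. Self-normalization under heavy tails and long memory appears in Jach et al. (2012), with guarantees for a fixed law. To our knowledge, neither the optimal lengths below nor the removal of the barrier by long memory has been obtained before.

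Section 2 defines the intervals. Sections 3 and 4 state the results without and with covariates. Section 5 evaluates the thresholds, and Section 6 discusses limitations. Proofs are in Appendix A.

## 2. Construction of prediction intervals

Let $\Phi$ be the standard normal distribution function, $G(w)=2\Phi(w)-1$, and $z=G^{-1}(1-\alpha)$. The constants $K$ and $\delta$ below are supplied by the theorems.

### 2.1. Without covariates

#### 2.1.1. Independent observations

To predict $T=B_{k+1}+\dots+B_{k+l}$ from $B_1,\dots,B_k$, let $\bar B$ be the sample mean and $R$ the sample range. Put $V^2=\sum_{j\le k}(B_j-\bar B)^2$ and $h=\sqrt{l(k+l)}/k$. Define

$$J_1=l\bar B\pm h\big(zV+K\sqrt{RV}\big),\qquad J_2=\begin{cases}l\bar B\pm hwV,&R<\delta V,\\ \mathbb R,&R\ge\delta V.\end{cases} \tag{2.1}$$

#### 2.1.2. Short memory

Fix any sequence $\rho(j)\downarrow0$. Let $\mathcal M$ be the class of all strictly stationary processes whose absolute regularity ($\beta$-mixing) coefficients are at most $\rho(j)$. It imposes neither moments nor linearity, and it contains every i.i.d. law.

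Choose integers $l\le g\le\log n$, tending to infinity so slowly that $l\rho(g)\to0$ and $g^3\rho(\lfloor n/g^3\rfloor)\to0$. Put $b=\lfloor m/l\rfloor$, $k=\lfloor n/b\rfloor$ and

$$B_j=\sum_{i=1}^{b-g}y_{n+(j-k-1)b+i},\qquad 1\le j\le k+l.$$

Then $B_1,\dots,B_k$ are observed, and $S_m-T$ consists of $r=m-l(b-g)\le2g^2$ observations. Let $y_-$ and $y_+$ be the minimum and maximum of $g^3$ sample values spaced $\lfloor n/g^3\rfloor$ apart. Our p.i.'s are

$$I^{(1)}=J_1+[ry_-,ry_+],\qquad I^{(2)}=J_2+[ry_-,ry_+]. \tag{2.2}$$

#### 2.1.3. Long memory

For even $n$, let $\bar y$ be the sample mean, and set

$$I^{(3)}_m=m\bar y\pm K\Big(1+\frac mn\Big)^2|D|,\qquad D=\sum_{i=n/2+1}^ny_i-\sum_{i=1}^{n/2}y_i. \tag{2.3}$$

No tail index or memory parameter is estimated.

### 2.2. Arbitrarily many covariates

Compute $\hat{\boldsymbol\beta}$ from the first $n_0$ rows, by LASSO or any other method. Apply (2.2) or (2.3) to the $n-2n_0$ residuals $y_i-\boldsymbol x_i^T\hat{\boldsymbol\beta}$ with $2n_0<i\le n$. Shift the result by $\sum_{i=n+1}^{n+m}\boldsymbol x_i^T\hat{\boldsymbol\beta}$. As in Zhou et al. (2010), the future covariates are taken to be available.

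## 3. Results without covariates

### 3.1. Short memory

Define

$$\psi(w,c)=\max_{0\le u\le1}u\{1-G(w)u^c\}. \tag{3.1}$$

Here $u$ stands for the chance that the sample contains no outlier, and $u^c$ for the chance that the future contains none. The function $\psi$ is continuous and strictly decreasing in $w$. Its limit $\psi(\infty,c)=c(1+c)^{-1-1/c}$ increases strictly in $c$. Hence $\psi(w,c)=\alpha$ has a finite solution $w^*(c)$ exactly when $c<c_2$. Maximizing in (3.1) gives

$$G(w^*(c))=\begin{cases}1-\alpha,&c\le c_1,\\[2pt] \dfrac1{1+c}\Big(\dfrac{c}{\alpha(1+c)}\Big)^{c},&c_1<c<c_2.\end{cases} \tag{3.2}$$

**Proposition 3.1** (Coverage without moments).

- *(i) Let $0<c_-\le c_+<c_1$. There is $K$ such that $P(T\in J_1)\ge1-\alpha$ whenever $l/k\in[c_-,c_+]$ and $B_1,\dots,B_{k+l}$ are exchangeable.*
- *(ii) Let $k\to\infty$, $l/k\to c\in(0,c_2)$ and $w>w^*(c)$. There is $\delta>0$ such that, for all large $k$, $P(T\in J_2)\ge1-\alpha$ under every i.i.d. law.*

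Call $P\in\mathcal M$ *light-tailed* if $Ey_1^2<\infty$, $\operatorname{Var}(S_m)/m\to\sigma^2\in(0,\infty)$, and $(S_m-ES_m)/\sqrt m$ converges in law to $N(0,\sigma^2)$. Put $\sigma_n=\sigma\sqrt{m(1+m/n)}$. The normal-theory interval with estimated mean has length $2z\sigma_n$.

**Theorem 3.2** (Optimal length: light tails). *Let $m/n\to c\in(0,\infty)$.*

- *(i) If $c<c_1$, then for suitable $K$ the p.i. $I^{(1)}$ is honest over $\mathcal M$, and $|I^{(1)}|/(2\sigma_n)\to z$ in probability under every light-tailed law.*
- *(ii) If $c<c_2$ and $w>w^*(c)$, then for suitable $\delta$ the p.i. $I^{(2)}$ is honest over $\mathcal M$, and $|I^{(2)}|/(2\sigma_n)\to w$ in probability under every light-tailed law.*
- *(iii) Let $I_n$ be honest over the i.i.d. laws. Suppose that $P(|I_n|\le2w\sigma_n)\to1$ for some $w<\infty$ under even one i.i.d. law with variance $\sigma^2\in(0,\infty)$. Then $c<c_2$ and $w\ge w^*(c)$.*
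- *(iv) If $c>c_2$ and $I_n$ is honest over $\mathcal M$, then every $P\in\mathcal M$ satisfies*

$$\liminf_nP(|I_n|=\infty)\ge1-\alpha/\psi(\infty,c)>0.$$

**Theorem 3.3** (Optimal length: heavy tails). *Let $m/n\to c\in(0,\infty)$.*

- *(i) Let $c<c_1$ and $P\in\mathcal M$. Suppose that $E|y_1|^\varepsilon<\infty$ and $H_m\ge m^\varepsilon$ for some $\varepsilon>0$, and that $S_m/H_m$ is tight after centering. Then $|I^{(1)}|=O_P(H_m)$.*
- *(ii) Let $c>c_1$. Let $P$ be an i.i.d. law with $P(|y_1|>x)$ regularly varying of index $-\theta$, $0<\theta<2$, and let $mP(|y_1|>H_m)\to1$. No p.i. that is honest over the i.i.d. laws has length $O_P(H_m)$ under $P$.*

**Remark.** A p.i. that is always bounded has worst-case i.i.d. coverage at most $n/(n+m)$. To see this, choose $0<x_1<\dots<x_M$ so that $x_{j+1}$ exceeds the upper endpoint for every sample from $\{x_1,\dots,x_j\}$. For a randomized rule, require this with probability near one. Under the uniform law on these points, the p.i. misses when the future maximum exceeds the sample maximum. That event has probability tending to $m/(n+m)$ as $M\to\infty$.

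### 3.2. Long memory

Let

$$y_i=\mu+\sum_{j\ge0}a_j\epsilon_{i-j}. \tag{3.3}$$

The $\epsilon_j$ are i.i.d., with any law for which the series converges almost surely. Fix $0<\eta<1/2$ and an integer $j_0\ge1$. The class $\mathcal L(\eta,j_0)$ consists of all such processes with $a_{j_0}>0$, with $|a_j|\le a_{j_0}/\eta$ for $j<j_0$, and with

$$\eta\le(j+1)\Big(1-\frac{a_{j+1}}{a_j}\Big)\le1-\eta,\qquad |a_{j+2}-2a_{j+1}+a_j|\le\frac{a_j}{\eta(j+1)^2}\qquad(j\ge j_0). \tag{3.4}$$

The fractional filters $\sum a_jx^j=(1-x)^{-d}$, $\eta\le d<1/2$, all qualify with $j_0=1$. So does, for suitable $\eta$ and $j_0$, any sequence $a_j=j^{-\gamma}(k_0+k_1/j+O(j^{-2}))$ with $k_0>0$ and $1/2<\gamma<1$. Let $\omega_m$ be the oracle length, that is, the length of the shortest deterministic interval containing $S_m$ with probability at least $1-\alpha$.

**Theorem 3.4** (A band for the entire future). *There is $K=K(\alpha,\eta)$ such that the following hold for every even $n\ge2j_0$ and every $P\in\mathcal L(\eta,j_0)$.*

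- *(i) $P\big(S_m\in I^{(3)}_m\text{ for all }m\ge1\big)\ge1-\alpha$.*
- *(ii) If $\kappa\le m/n\le1/\kappa$, then $P(|I^{(3)}_m|>x\omega_m)\le C(\alpha,\eta,\kappa)\,x^{-1/2}$ for all $x>0$.*

For the fractional filter with standard normal innovations and $m\ge n$, the band has length $O_P((m/n)^2n^{d+1/2})$. This cannot be improved, even for a single horizon and known $d$.

**Theorem 3.5** (Quadratic growth is necessary). *Fix the fractional filter with $0<d<1/2$. Let $P_\mu$ be the law with standard normal innovations and mean $\mu$. For each $\varepsilon>0$ there is $\kappa>0$ with the following property. If $m\ge n\ge2$ and $I$ has coverage at least $1-\alpha$ for all $\mu$ and all centered innovation laws of finite variance, then*

$$\sup_\mu P_\mu\big(|I|>\kappa(m/n)^2n^{d+1/2}\big)\ge1-\alpha-\varepsilon.$$

An infinite filter alone does not remove the barrier. Among polynomially decaying filters, the change occurs where summability is lost.

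**Proposition 3.6** (Summable filters). *Fix $\mu=0$ and a filter with $\sum|a_j|<\infty$, $a_j=o(1/j)$, and $\sum a_jx^j\ne0$ for $|x|=1$. Let $m/n\to c>c_2$. No p.i. that is honest over all centered innovation laws of finite variance has length $O_P(\sqrt n)$ under standard normal innovations.*

## 4. Results in presence of covariates

In this section $p$ may depend on $n$ in any way, and the intervals are those of Section 2.2. Coverage requires neither sparsity nor consistency of $\hat{\boldsymbol\beta}$.

**Theorem 4.1** (Short memory). *Let $n_0\to\infty$ and $n_0=o(n)$. In the ranges of Theorem 3.2(i) and (ii), the intervals are honest over all stationary laws of $(\boldsymbol x_i,y_i)$ with absolute regularity coefficients at most $\rho$.*

*Suppose also that (1.1) holds with a fixed law for $(e_i)$, that $|\hat{\boldsymbol\beta}-\boldsymbol\beta|_2\to0$ in probability, and that*

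$$\operatorname{Var}\Big(\sum_{i\le t}\boldsymbol x_i^T\boldsymbol v\Big)\le Ct|\boldsymbol v|_2^2\quad\text{for all }t,\boldsymbol v.$$

*Then the length statements of Theorem 3.2(i) and (ii) hold, with their hypotheses imposed on $(e_i)$. So does that of Theorem 3.3(i) if $H_m\ge\sqrt m$.*

**Theorem 4.2** (Long memory). *Let (1.1) hold with $(e_i)\in\mathcal L(\eta,j_0)$. Let the $\boldsymbol x_i$ be i.i.d., log-concave and independent of $(e_i)$, and let $n-2n_0\ge2j_0$ be even. Then Theorem 3.4(i) holds with a larger constant $K(\alpha,\eta)$.*

Conditions for consistency of LASSO under dependent errors are given by Karmakar et al. (2022). The lower bounds of Section 3 also apply here, because covariates independent of the response act only as randomization.

## 5. Numerical evaluation

The pairs $(c_1,c_2)$ are $(0.053,0.146)$ at level 95%, $(0.111,0.313)$ at 90%, and $(0.49,1.53)$ at 67%. At 90%, formula (3.2) gives the following optimal critical values.

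| $c$ | $\le0.111$ | $0.15$ | $0.20$ | $0.25$ | $0.30$ | $\ge c_2$ |
|---|---|---|---|---|---|---|
| $w^*(c)$ | $1.645$ | $1.67$ | $1.77$ | $1.97$ | $2.53$ | $\infty$ |

With one year of hourly data, the two thresholds fall at $5.8$ and $16.3$ weeks. The 17-week horizon of Karmakar et al. (n.d.) lies just past the second. There, no always-bounded p.i. can guarantee more than about $75\%$ coverage over i.i.d. data. A 90% guarantee needs a further assumption, and Theorem 3.4 shows that long memory suffices.

## 6. Discussion

We have located the horizon limit of tail-free prediction in all four combinations of memory and tail weight. The results concern what is attainable: the constants $K$ and $\delta$ from the proofs are conservative, and the blocking in (2.2) is tuned for generality. Coverage is averaged over the past and the future.

The long-memory band needs a known lower bound $\eta$ on the strength of memory. Some such restriction is necessary, since any class containing the i.i.d. laws inherits their limits. We have not settled the boundary case $c=c_1$ for heavy tails, the best constant in (2.3), or non-linear long memory.

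## References

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist. 27*, 1115–1122.

Barber, R. F. and A. Pananjady (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.

Chudý, M., S. Karmakar, and W. B. Wu (2020). Long-term prediction intervals of economic time series. *Empirical Economics 58*, 191–222.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete 9*, 290–308.

Höglund, T. (1978). Sampling from a finite population. A remainder term estimate. *Scand. J. Statist. 5*, 69–71.

Jach, A., T. McElroy, and D. N. Politis (2012). Subsampling inference for the mean of heavy-tailed long-memory time series. *J. Time Series Anal. 33*, 96–111.

Karmakar, S., M. Chudý, and W. B. Wu (n.d.). Prediction intervals in high-dimensional regression. Manuscript.

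Karmakar, S., M. Chudý, and W. B. Wu (2022). Long-term prediction intervals with many covariates. *J. Time Series Anal. 43*, 587–609.

Lee, Y., E. Tchetgen Tchetgen, and E. Dobriban (2024). Batch predictive inference. arXiv:2409.13990.

Lovász, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms 30*, 307–358.

Müller, U. and M. Watson (2016). Measuring uncertainty about long-run predictions. *Rev. Econ. Stud. 83*, 1711–1740.

Romano, J. P. and M. Wolf (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist. 28*, 756–778.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Vovk, V. (2025). Inductive randomness predictors: beyond conformal. arXiv:2503.02803.

Zhai, P. S., M. Cheng, and W. B. Wu (2026). Valid and efficient split conformal regression for time series. arXiv:2609.33866.

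Zhou, Z., Z. Xu, and W. B. Wu (2010). Long-term prediction intervals of time series. *IEEE Trans. Inform. Theory 56*, 1436–1446.

## Appendix A - Proofs

Auxiliary notation is local to each proof. Let $Q(X;s)=\sup_xP(x\le X\le x+s)$. We use three known facts.

**(F1)** For independent $X_j$ and $s>0$,

$$Q\Big(\sum X_j;s\Big)\le C\Big\{\sum E\min\big(1,(X_j-\operatorname{med}X_j)^2/s^2\big)\Big\}^{-1/2}.$$

This is the inequality of Esseen (1968) combined with weak symmetrization. Adding an independent term cannot increase $Q$, so it extends to convergent series.

**(F2)** Let $\sum_{i\le N}x_i=0$ and $\sum x_i^2=1$. Let $X$ be the sum of a simple random sample of size $fN$. The Kolmogorov distance of $X/\sqrt{f(1-f)}$ from $N(0,1)$ is at most $C\sum|x_i|^3/\sqrt{f(1-f)}$ (Höglund, 1978).

**(F3)** Under $P\in\mathcal M$, the joint law of $N$ stretches of the process, separated by lags of at least $g$, is within total variation $N\rho(g)$ of the product law. This follows from the definition by induction.

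### A.1. Proof of Proposition 3.1

*(i)* Condition on the multiset of the $N=k+l$ values. The observed ones then form a simple random sample, with fraction $f=k/N>1/2$. If all values agree, $J_1$ covers. Otherwise normalize them so that $\sum x_i=0$ and $\sum x_i^2=1$. Let $\Delta$ be their range, so that $\max|x_i|\le\Delta$ and $1/N\le\Delta^2$.

Let $X$ be the sample sum and $W=X/\sqrt{f(1-f)}$. Then $EW^2\le2$ and $T-l\bar B=-X/f$. A miss means

$$|W|>\big(zV+K\sqrt{RV}\big)/\sqrt f.$$

Fix a unit farthest from a population median, and let $A$ be the event that it is sampled. Then $P(A)=f$. The sample always has values weakly on both sides of the median, so $R\ge\Delta/2$ on $A$.

Suppose first that $\Delta$ is small and $K\ge1$. We have $V^2=\sum_{\rm sample}x_i^2-X^2/k$. The first term has mean $f$ and variance at most $\Delta^2$, and the second has mean at most $2\Delta^2$. So $V/\sqrt f\ge1-\Delta^{2/3}$ except with probability $C\Delta^{2/3}$.

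Apply (F2) to the other $N-1$ units. Conditioning on $A$ or on $A^c$ changes the mean and scale of $W$ by $O(\Delta)$. Both conditional laws are therefore within Kolmogorov distance $C\Delta$ of $N(0,1)$. The miss probability is at most

$$1-(1-f)G(z-z\Delta^{2/3})-fG\big(z-z\Delta^{2/3}+\tfrac12\sqrt\Delta\big)+C\Delta^{2/3}\le\alpha-C^{-1}\sqrt\Delta+C\Delta^{2/3}.$$

This is at most $\alpha$ for $\Delta\le\Delta_0$, where $\Delta_0$ does not depend on $K$.

If $\Delta>\Delta_0$, then $V\ge R/\sqrt2$ gives $\sqrt{RV}\ge\Delta_0/3$ on $A$. By Chebyshev's inequality, the miss probability is at most $1-f+18/(K\Delta_0)^2$. Since $1-f\le c_+/(1+c_+)<\alpha$, a large $K$ suffices.

*(ii)* Take the median of $B_1$ to be zero. Fix a large $\Lambda$ and put $\delta=(2\Lambda)^{-1/2}$. If $kP(B_1\ne0)>\Lambda$, choose $\tau>0$ so that $U_j=\min(1,B_j^2/\tau^2)$ has mean $\Lambda/k$. Otherwise put $\tau=0$ and $U_j=1\{B_j\ne0\}$. Call $B_j$ an outlier if $|B_j|>\tau$, and let $\pi\le\Lambda/k$ be the probability of this.

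Except with probability $1/\Lambda+2^{1-k}$, we have $\sum_{j\le k}U_j\le2\Lambda$ and $R\ge\max_{j\le k}|B_j|$. If the sample then contains an outlier, $B_j^2\le R^2U_j$ for all $j\le k$. Hence $V^2\le2\Lambda R^2$ and $J_2=\mathbb R$. If $\tau=0$ and there is no outlier, then $R=V=0$, and again $J_2=\mathbb R$.

It remains to bound, for $\tau>0$, the probability of a miss with no outlier in the sample. Put $u=(1-\pi)^k$. If $k\pi\ge\Lambda/2$, this probability is at most $u\le e^{-\Lambda/2}$.

Otherwise, let $B'$ have the law of $B_1$ given $|B_1|\le\tau$. Then $kEB'^2\ge\Lambda\tau^2/2$. For large $k$, both $P(B'\ge0)$ and $P(B'\le0)$ are at least $1/4$. Cauchy–Schwarz gives $v^2:=\operatorname{Var}B'\ge EB'^2/4$, and so

$$|B'-EB'|\le2\tau\le\sqrt{32/\Lambda}\;v\sqrt k.$$

Condition on having no outlier among all $k+l$ values, an event of probability $u^{1+l/k}$. By the Berry–Esseen theorem, $(T-l\bar B)/(hv\sqrt k)$ is within Kolmogorov distance $C\Lambda^{-1/2}$ of $N(0,1)$. Also $E|V^2/(kv^2)-1|\le C\Lambda^{-1/2}+1/k$. Thus the conditional coverage is at least $G(w)-\varepsilon$, uniformly in the law, once $\Lambda$ and $k$ are large. The remaining miss probability is at most

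$$u-u^{1+l/k}(G(w)-\varepsilon)\le\psi(w,l/k)+\varepsilon.$$

Since $\psi(w,c)<\alpha$, the claim follows. □

### A.2. Proof of Theorems 3.2(i), (ii) and 3.3(i)

*Coverage.* We have $l/k\to c$. By (F3), the $B_j$ are within total variation $o(1)$ of an i.i.d. vector, uniformly over $\mathcal M$. Proposition 3.1 therefore gives the required coverage of $T$.

Let $q_-$ and $q_+$ be marginal quantiles of orders $\varepsilon$ and $1-\varepsilon$, with $\varepsilon=g^{-5/2}$. The $r$ leftover observations lie in $[q_-,q_+]$ except with probability $2r\varepsilon\to0$. By (F3), $[y_-,y_+]$ contains $[q_-,q_+]$ except with probability

$$2(1-\varepsilon)^{g^3}+g^3\rho(\lfloor n/g^3\rfloor)\to0.$$

This proves honesty.

*Length.* If some moment of $y_1$ is finite, then $r(y_+-y_-)$ and $S_m-T$ are $O_P((\log n)^C)$ and can be ignored. We may again treat the $B_j$ as independent.

In the light-tailed case, convergence in law and of variances makes $(B_1-EB_1)^2/b$ uniformly integrable. Hence $V^2/(kb)\to\sigma^2$ and $R^2/(kb)\to0$ in probability. Since $kb/n\to1$ and $h^2\to c(1+c)$, we get $hV/\sigma_n\to1$ and $R/V\to0$. Both length limits follow.

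For Theorem 3.3(i), let $(B_j')$ be an independent copy. The sum $\sum_{j\le l}(B_j-B_j')/H_m$ is tight. Given the absolute values of its terms, it is a Rademacher sum. By the Paley–Zygmund inequality, its square is at least a quarter of its conditional mean with probability at least $3/16$. As $k=O(l)$, it follows that $\sum_{j\le k}(B_j-B_j')^2=O_P(H_m^2)$.

Given $(B_j)$, each $B_j'$ lies weakly on the opposite side of the median from $B_j$ with probability at least $1/2$. So, with conditional probability at least $1/3$,

$$\sum_{j\le k}(B_j-B_j')^2\ge\frac14\sum_{j\le k}(B_j-\operatorname{med}B_1)^2\ge\frac{V^2}4.$$

Thus $V=O_P(H_m)$, and $R\le\sqrt2V$ completes the proof. □

### A.3. Lower bounds under short memory

**Lemma A.1.** *Let $P\in\mathcal M$ and $0<u<1$. For any p.i. $I$, the supremum of its miss probability over $\mathcal M$ is at least*

$$u\big\{u^{m/n}P(S_m\notin I)+(1-u^{m/n})P(|I|<\infty)\big\}.$$

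*If $P$ is i.i.d., the supremum may be restricted to i.i.d. laws.*

*Proof.* Replace $y_i$ by $y_i+L\xi_iZ_i$. Here the $Z_i$ are standard normal, the $\xi_i$ are Bernoulli with $P(\xi_i=0)=u^{1/n}$, and all are independent of each other and of $(y_i)$. This preserves both classes.

With probability $u^{1+m/n}$, none of the $n+m$ values changes. With probability $u(1-u^{m/n})$, only the future changes. In that case $S_m$ acquires an independent normal term of variance at least $L^2$, and a bounded interval misses with probability tending to one as $L\to\infty$. □

*Proof of Theorem 3.2(iv).* Drop the first term in Lemma A.1 and optimize over $u$. □

*Proof of Theorem 3.2(iii).* Let $F$ be the given marginal law and $\mu$ its mean. Choose a bounded $f$ with $\int f\,dF=0$ and $\int f^2dF=1$, such that $\kappa=\int yf(y)\,dF(y)/\sigma$ is close to one. The family $dF_\theta=(1+\theta f)\,dF$ is differentiable in quadratic mean at zero, with information one. Its mean is $\mu_\theta=\mu+\theta\kappa\sigma$.

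Fix $t$ and let $\theta=t/\sqrt n$. By contiguity, $|I_n|\le2w\sigma_n$ with probability tending to one under $F_\theta$. Also $(S_m-m\mu_\theta)/(\sigma\sqrt m)$ is asymptotically standard normal and independent of the sample. Let $m\hat\mu$ be the midpoint of $I_n$, or zero if $I_n$ is unbounded. Then

$$P_\theta(S_m\notin I_n)\ge E_\theta\,\ell\big(\sqrt n(\hat\mu-\mu_\theta)/\sigma\big)-o(1),\qquad \ell(x)=P\big(|Z-\sqrt c\,x|>w\sqrt{1+c}\big),$$

where $Z$ is standard normal.

The loss $\ell$ is even and increasing in $|x|$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) gives

$$\sup_{\mathcal T\text{ finite}}\liminf_n\max_{t\in\mathcal T}P_{t/\sqrt n}(S_m\notin I_n)\ge E\ell(\kappa Z)=1-G\Big(w\sqrt{\frac{1+c}{1+c\kappa^2}}\Big).$$

So for every $\varepsilon>0$ there are i.i.d. laws $P_n$ with $P_n(|I_n|<\infty)\to1$ and, eventually, $P_n(S_m\notin I_n)\ge1-G(w)-\varepsilon$. Lemma A.1 yields $\alpha\ge u\{1-(G(w)+\varepsilon)u^c\}$ for every $u$. Hence $\psi(w,c)\le\alpha$, which is the claim. □

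*Proof of Theorem 3.3(ii).* Suppose $|I_n|/H_m$ is tight under $P$, and let $F$ be the marginal law. Let $F_x$ be $F$ conditioned on $|y|>xH_m$. For fixed $x$, its density with respect to $F$ is $O(n)$. Under $F_x$, the variable $|y|/(xH_m)$ converges to a Pareto law with density at most $\theta$. Therefore

$$\limsup_nQ(F_x;WH_m)\le\theta W/x. \tag{A.1}$$

Fix $\varepsilon,\lambda>0$ and an integer $M$. Give the observations independent labels. Each of $1,\dots,M$ has probability $\lambda/n$, and the label is $0$ otherwise. Draw an observation with label $0$ from $F$, and one with label $j$ from $F_{x_j}$. This defines an i.i.d. law $P'$. Let $A$ and $A'$ be the largest labels in the sample and in the future.

Given $A\le j$, the sample is i.i.d. with a density $f_n$ relative to $F$. This density does not involve $x_{j+1},\dots,x_M$, and $\int(f_n-1)^2dF=O(1/n)$. The likelihood ratio of the sample thus has bounded second moment, so Cauchy–Schwarz transfers tightness to this conditional law. We can therefore choose $W_0,x_1,W_1,x_2,\dots$ in turn so that

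$$\limsup_nP'(A\le j,\ |I_n|>W_jH_m)\le\frac\varepsilon{M+1},\qquad x_{j+1}\ge\frac\theta\varepsilon\max_{i\le j}W_i.$$

On $\{A=j<A'\}$, condition on everything except the value of one future observation with label above $j$. By (A.1), an interval of length at most $W_jH_m$ covers with probability at most $\varepsilon+o(1)$. Honesty now gives

$$\alpha+2\varepsilon\ge\lim_nP'(A'>A)=e^{-\lambda}(1-e^{-c\lambda})\sum_{i=0}^{M-1}e^{-(1+c)\lambda i}.$$

Let $M\to\infty$, and then $\lambda,\varepsilon\to0$. We obtain $\alpha\ge c/(1+c)$, contradicting $c>c_1$. □

*Proof of Proposition 3.6.* Suppose such a p.i. exists. Since $c>c_2$, there are $\lambda,\theta>0$ and $0<\varepsilon<1$ with

$$e^{-\lambda(1+\theta)}(1-e^{-c\lambda})(1-\varepsilon)^2>\alpha.$$

Choose $W$ so that eventually $P(|I_n|>W\sqrt n)\le\varepsilon$ under normal innovations. Put $A_u=a_0+\dots+a_u$, and choose $u_0$ with $|A_u|\ge|A_\infty|/2>0$ for $u\ge u_0$.

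Use the innovations $Z_j+L\sqrt n\,\xi_jZ_j'$, with $Z_j,Z_j'$ standard normal and $\xi_j$ Bernoulli$(\lambda/n)$, all independent. Condition on $\xi_j=0$ throughout $[-\theta n,n]$ and $\xi_j=1$ somewhere in $(n,n+m-u_0]$. This event has limiting probability $e^{-\lambda(1+\theta)}(1-e^{-c\lambda})$.

The sample is then the Gaussian sample plus an independent shift. The expected squared norm of the shift is at most $L^2\lambda n\sum_{u>\theta n}a_u^2\to0$. The Gaussian covariance matrix has eigenvalues bounded away from zero, so the sample law changes by $o(1)$ in total variation. Hence $|I_n|\le W\sqrt n$ with probability at least $1-\varepsilon-o(1)$.

The future shock adds to $S_m$ an independent normal term with standard deviation at least $L\sqrt n|A_\infty|/2$. For large fixed $L$, an interval of that length misses with probability at least $1-\varepsilon$. This contradicts honesty. □

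### A.4. Proof of Theorem 3.4

Constants in this subsection depend only on $\eta$ unless indicated. Shift time so that the sample is $y_{1-n},\dots,y_0$ and $S_m=y_1+\dots+y_m$. Set $a_u=0$ for $u<0$.

For $u\ge j_0$, condition (3.4) gives

$$(u+1)a_{u+1}-ua_u\ge\eta a_u,\qquad \frac{\eta a_u}{u+1}\le a_u-a_{u+1}\le\frac{a_u}{u+1}.$$

So $a_u$ decreases and $ua_u$ increases. Telescoping gives

$$\sum_{j\le u}|a_j|\le Cua_u,\qquad\sum_{j\ge u}a_j/j\le Ca_u. \tag{A.2}$$

In particular $a_u\to0$. Since $ua_u$ is bounded below, convergence of (3.3) and the Borel–Cantelli lemma imply $E|\epsilon_0|<\infty$.

A finite contrast $\sum c_iy_i$ with $\sum c_i=0$ equals $\sum w_j\epsilon_j$, where $\sum|w_j|<\infty$ and $\sum w_j=0$. In contrasts we may therefore center the innovations at their median, and we do so. The degenerate case is trivial and is excluded.

For $n\ge j_0$, define

$$\bar j=\max(|j|,n),\qquad\phi_j=\frac{n^2a_{\bar j}}{\bar j},\qquad\Psi(s)=\sum_{j\in\mathbb Z}E\min\big(1,\phi_j^2\epsilon_0^2/s^2\big).$$

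The function $\Psi$ is finite, continuous and non-increasing, with $\Psi(0+)=\infty$ and $\Psi(\infty)=0$. As $|j|$ grows, $\phi_j$ does not increase and $\bar j^2\phi_j$ does not decrease.

The first lemma takes the place of a tail assumption.

**Lemma A.2.** *For every integer $q\ge1$ and $s>0$, $\Psi(4q^2s)\le\Psi(s)/q$.*

*Proof.* Write each integer uniquely as $i=qj+r$ with $0\le r<q$. Then $\bar i\le2q\bar j$, so $\phi_i\ge\phi_j/(4q^2)$. Sum over $i$, noting that each $j$ occurs $q$ times. □

**Lemma A.3.** *For even $n$ and $m\ge\kappa n$, we have $Q(D;s)\le C\Psi(s)^{-1/2}$ and $Q(S_m;s)\le C_\kappa\Psi(s)^{-1/2}$.*

*Proof.* Let $u\ge2n$. Up to sign, the coefficient of $\epsilon_{-u}$ in $D$ is a sum of $n^2/4$ differences $a_v-a_{v+1}$ with $n\le v<u$. Its absolute value is thus at least $\eta\phi_u/4$. The coefficient in $S_m$ is at least $\min(m,n)a_u/2\ge\min(\kappa,1)\phi_u$.

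Since $\phi_{|j|+2n}\ge\phi_j/9$, the terms $u\ge2n$ make up at least a fixed fraction of $\Psi(s)$. Now apply (F1). □

**Lemma A.4.** *Let $U=\sup_{m\ge1}(1+m/n)^{-2}|S_m-m\bar y|$. If $\Psi(\tau)\le1$, then $P(U>C\tau)\le2\Psi(\tau)$.*

*Proof.* Put $N=m+n$. Then $S_m-m\bar y=\sum_jw_{m,j}\epsilon_j$, where

$$w_{m,j}=\sum_{i=1}^ma_{i-j}-\frac mn\sum_{i=1-n}^0a_{i-j}.$$

By (A.2) for $|j|\le2n$, and by monotonicity for $j<-2n$,

$$\frac1n\sum_{i=1-n}^0|a_{i-j}|\le Ca_{\bar j}. \tag{A.3}$$

For $|j|\le2N$, (A.2) and (A.3) give $|w_{m,j}|\le CNa_{\bar j}$. For $j<-2N$, the $a_{i-j}$ involved differ from one another by at most $CNa_{|j|}/|j|$. For $j>2N$ the coefficient vanishes. Together,

$$(n/N)^2|w_{m,j}|\le C\phi_j\min(1,\bar j/N). \tag{A.4}$$

*Truncation.* Put $t_j=\tau/\phi_j$ and

$$\nu_j=E[\epsilon_0;|\epsilon_0|\le t_j],\qquad\zeta_j=\epsilon_j1\{|\epsilon_j|\le t_j\}-\nu_j,\qquad v_j=E\zeta_j^2.$$

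The definition of $\Psi$ gives

$$\sum_jP(|\epsilon_j|>t_j)\le\Psi(\tau),\qquad\sum_j\phi_j^2v_j\le\tau^2\Psi(\tau). \tag{A.5}$$

So $\epsilon_j=\nu_j+\zeta_j$ for all $j$, except with probability $\Psi(\tau)$.

*Drift.* Since $\sum_jw_{m,j}=0$,

$$\sum_jw_{m,j}\nu_j=E\Big[\epsilon_0\sum_jw_{m,j}\big(1\{|\epsilon_0|\le t_j\}-1\{|\epsilon_0|\le t_N\}\big)\Big].$$

If the set $\{j:t_j<|\epsilon_0|\}$ is empty, the inner sum is zero. Otherwise the set is an integer interval $[-M,M]$ with $M\ge n$.

If $M\ge N$, only $|j|>M$ contribute, and $\sum_{|j|>M}\phi_j\le CM\phi_{M+1}$ by (A.2). If $M<N$, only $|j|\le M$ contribute, and (A.2) gives

$$\sum_{|j|\le M}\phi_j\bar j/N\le Cn^2Ma_{M+1}/N\le CM\phi_{M+1}.$$

In both cases $|\epsilon_0|\phi_{M+1}\le\tau$. By (A.4) and (A.5), for every $m$,

$$(n/N)^2\Big|\sum_jw_{m,j}\nu_j\Big|\le C\tau\,E\#\{j:t_j<|\epsilon_0|\}\le C\tau. \tag{A.6}$$

*Fluctuation.* We claim that

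$$E\sup_m(n/N)^4\Big(\sum_jw_{m,j}\zeta_j\Big)^2\le C\sum_j\phi_j^2v_j. \tag{A.7}$$

For $L=2n,4n,8n,\dots$, consider the horizons with $L/2<N\le L$. Set

$$\Gamma_L=\sum_j\phi_j^2v_j\min(\bar j/L,L/\bar j)^2,$$

so that $\sum_L\Gamma_L\le C\sum_j\phi_j^2v_j$. Call a term *controlled* if its supremum over these horizons, after multiplication by $(n/N)^2$, has second moment at most $C\Gamma_L$.

First take $j\ge-2L$. Their contribution to $S_m$ is $\sum_{u\le3L}a_u\sum_{j\in E_u}\zeta_j$, where each $E_u$ is a subinterval of $[-2L,L]$. By (A.2), it is at most $CLa_L\max_{x\le L}|\sum_{j=-2L}^x\zeta_j|$. Doob's inequality bounds the normalized second moment by $C\phi_L^2\sum_{|j|\le2L}v_j$. As $L\phi_L\le2\bar j\phi_j$ in this range, the term is controlled.

Their contribution to $m\bar y$ is $m\le L$ times a single variable. By (A.3), that variable has variance at most $C\sum_{|j|\le2L}a_{\bar j}^2v_j$. This term is controlled too.

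Now take $j=-u<-2L$. For $-n<i\le L$, the second condition in (3.4) gives

$$a_{u+i}=a_u+i(a_{u+1}-a_u)+r_{u,i},\qquad|r_{u,i}|\le CL^2a_u/u^2.$$

The constant terms cancel in $w_{m,-u}$. With $R_i=\sum_{u>2L}r_{u,i}\zeta_{-u}$, the remainders contribute at most

$$\sum_{i=1}^L|R_i|+\frac Ln\sum_{i=1-n}^0|R_i|.$$

By Minkowski's inequality, the normalized second moment is at most $C\sum_{u>2L}(L/u)^2\phi_u^2v_{-u}$. So the remainders are controlled.

The linear terms contribute exactly $\frac12mN\sum_{u>2L}(a_{u+1}-a_u)\zeta_{-u}$. Over all $m$ and $L$ at once, their normalized supremum is at most

$$\sup_{x\ge n}\Big|\sum_{u>x}n^2(a_{u+1}-a_u)\zeta_{-u}\Big|.$$

Since $n^2|a_{u+1}-a_u|\le\phi_u$, Doob's inequality bounds its second moment by $C\sum\phi_j^2v_j$. Summing the controlled terms over $L$ proves (A.7). The lemma follows from (A.5)–(A.7) and Chebyshev's inequality. □

*Proof of Theorem 3.4(i).* By Lemma A.3, there is $\Lambda=\Lambda(\alpha,\eta)$ such that $\Psi(s)=\Lambda$ implies $P(|D|\le s/2)\le\alpha/2$. Choose such an $s$. Put $q=\lceil4\Lambda/\alpha\rceil$ and $\tau=4q^2s$. Lemma A.2 gives $\Psi(\tau)\le\alpha/4$, and Lemma A.4 gives $P(U>C\tau)\le\alpha/2$. Hence $U\le8Cq^2|D|$ with probability at least $1-\alpha$. □

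*Proof of Theorem 3.4(ii).* For $s\ge\omega_m$ we have $Q(S_m;s)\ge1/2$. Lemma A.3 then shows that $\omega_m>0$ and $\Psi(\omega_m)\le C_\kappa$.

The variable $D$ is the prediction error for sample size $n/2$ and horizon $n/2$. Replacing $n$ by $n/2$ does not increase any $\phi_j$, because $ua_u$ increases. Lemma A.4 at sample size $n/2$, together with Lemma A.2, therefore gives $P(|D|>Cq^2\omega_m)\le2C_\kappa/q$ for all integers $q\ge1$. This is the claim. □

### A.5. Proof of Theorem 3.5

We keep the shifted time axis. The fractional filter satisfies $|a_{u+1}-a_u|\le Cu^{d-2}$ and $A_u:=a_0+\dots+a_u\ge C^{-1}(u+1)^d$. The coefficient of $\epsilon_j$ in $S_m$ is $A_{m-j}$ for $1\le j\le m$. We may assume $\varepsilon<1$. Choose $\lambda\ge1$ large, and put $\theta=\varepsilon/(8\lambda)$.

Under $P_\mu$, the conditional law of $S_m$ given all past innovations is normal with variance at least $C^{-1}m^{2d+1}$. This proves the theorem for $n\le m<2n/\theta$.

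For $m\ge2n/\theta$, let $P'$ have $\mu=0$ and innovations $Z_j+L\xi_j$. Here $Z_j$ is standard normal, and independently $\xi_j=\pm1$ with probability $\lambda/(2m)$ each and $\xi_j=0$ otherwise. Apply (F1) to the terms $LA_{m-j}\xi_j$, $1\le j\le m/2$. Given the past, an interval of length $Lm^d$ covers $S_m$ with probability at most $C\lambda^{-1/2}\le\varepsilon/4$. Thus

$$P'(|I|>Lm^d)\ge1-\alpha-\varepsilon/4. \tag{A.8}$$

Put $v_i=\sum_ja_{i-j}\xi_j$. Except with probability $2\theta\lambda=\varepsilon/4$, all $\xi_j$ with $-\theta m\le j\le0$ vanish. The increments of $v$ within the sample are then bounded by

$$C\sum_{u>\theta m}u^{d-2}|\xi_{-u}|.$$

This variable has mean $O(m^{d-2})$. Except with a further probability $\varepsilon/4$, it is at most $\Delta=C'm^{d-2}$, where $C'$ depends only on $d$ and $\varepsilon$.

Fix such a sequence $\xi$. Define $\tilde v_i=v_{-|i|}-v_{1-n}$ for $|i|<n$, and $\tilde v_i=0$ elsewhere. With $\nabla$ denoting the difference operator, $|\tilde v|_2^2\le2n^3\Delta^2$ and $|\nabla\tilde v|_2^2\le2n\Delta^2$. Parseval's identity and Hölder's inequality give

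$$|\nabla^d\tilde v|_2^2\le|\tilde v|_2^{2-2d}\,|\nabla\tilde v|_2^{2d}\le2\Delta^2n^{3-2d}.$$

Given $\xi$, the sample is obtained from $P_\mu$, with $\mu=Lv_{1-n}$, by shifting the normal innovations by $L\nabla^d\tilde v$. Its total variation distance from $P_\mu$ is at most $L|\nabla^d\tilde v|_2$. This is at most $\varepsilon/4$ for $L=\kappa m^{2-d}n^{d-3/2}$ with $\kappa$ small. Hence

$$P'(|I|>Lm^d)\le\sup_\mu P_\mu(|I|>Lm^d)+3\varepsilon/4.$$

Since $Lm^d=\kappa(m/n)^2n^{d+1/2}$, comparison with (A.8) finishes the proof. □

### A.6. Proofs for Section 4

*Proof of Theorem 4.1.* At total variation cost $\rho(n_0)\to0$, we may make the training rows independent of the rows after $2n_0$. Given $\hat{\boldsymbol\beta}$, the residual process then belongs to $\mathcal M$. Honesty follows from the uniformity in Theorem 3.2.

For the length, the residuals are $e_i+\boldsymbol x_i^T\boldsymbol v$ with $\boldsymbol v=\boldsymbol\beta-\hat{\boldsymbol\beta}$. The statistics $V$, $R$ and $y_+-y_-$ are seminorms that vanish on constants, and $R\le\sqrt2V$. By the variance condition, the covariate term changes $V$ and $R$ by $O_P(\sqrt n|\boldsymbol v|_2)$. It changes $r(y_+-y_-)$ by $O_P(g^{7/2}|\boldsymbol v|_2)$. All these changes are $o_P(\sqrt n)$. □

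*Proof of Theorem 4.2.* Put $n'=n-2n_0$. Condition on all errors and on the training rows. The later residuals equal $e_i+\mu'+sZ_i$, where $\mu'$ and $s\ge0$ are constants and the $Z_i$ are i.i.d., log-concave and standardized.

Let $U$ and $D$ be computed from the residuals, and use subscripts for their two components. Then $U\le U_e+sU_Z$ and $D=D_e+sD_Z$. Doob's inequality on the dyadic ranges of Lemma A.4 gives

$$EU_Z^2\le C\sum_L(n'/L)^4(L+L^2/n')\le Cn'.$$

The variable $D_Z/\sqrt{n'}$ is log-concave with unit variance, so its density is at most one (Lovász and Vempala, 2007, Lemma 5.5). Hence, for small $\varepsilon=\varepsilon(\alpha)$, with probability at least $1-\alpha/2$,

$$|D|\ge\varepsilon s\sqrt{n'}\qquad\text{and}\qquad U_Z+|D_Z|\le\sqrt{n'}/\varepsilon.$$

Unconditionally, Theorem 3.4 gives $U_e\le K_0|D_e|$ with probability at least $1-\alpha/2$, where $K_0=K(\alpha/2,\eta)$. On the intersection of these events,

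$$U\le K_0|D|+(K_0+1)s(U_Z+|D_Z|)\le\{K_0+(K_0+1)\varepsilon^{-2}\}|D|.\qquad\square$$
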